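\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}

\title{Identifiability of Latent Class Models with a Continuous Covariate:\\ A Sharp Product Condition on Kruskal Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent class models often include covariates that predict class membership. Ouyang and Xu (2022) proved that such a model with $C$ classes is strictly identifiable if three blocks of items have Kruskal ranks satisfying $I_1+I_2+I_3\ge 2C+2$. We show that when one continuous covariate has a different slope in each class, and no direct effect on the items in the blocks, two blocks with $I_1I_2\ge C+1$ suffice. The required ranks thus fall from order $C$ to order $\sqrt C$. The bound is exact: whenever $I_1I_2\le C$ and neither rank equals $C$, some model with these ranks is not identifiable. Our general theorem allows tied slopes and direct effects, and contains the theorem of Ouyang and Xu. We also show that two binary items give generic identifiability for any number of classes, and we extend the results to finite designs and to cognitive diagnosis models.
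\end{abstract}

\section{Introduction}

Latent class models explain the dependence among categorical responses by an unobserved grouping of the subjects. In educational, psychological and medical studies, the class probabilities are commonly linked to observed covariates by a multinomial logistic regression, and the covariates may also act on the responses directly (Huang \& Bandeen-Roche, 2004). The coefficients can be interpreted only if they are identifiable, that is, determined by the distribution of the responses given the covariates.

Without covariates, the standard tool is the uniqueness theorem of Kruskal (1977), which Allman, Matias and Rhodes (2009) applied to a wide range of latent structures. If each binary item has a different success probability in each of $C$ classes, then $2C-1$ items ensure identifiability, and this number cannot be lowered (Teicher, 1963; Tahmasebi, Motahari \& Maddah-Ali, 2018). Kruskal's theorem has been refined both for given arrays (Domanov \& De Lathauwer, 2013; Lovitz \& Petrov, 2023) and for generic ones (Bocci, Chiantini \& Ottaviani, 2014). For models with covariates, Huang and Bandeen-Roche (2004) studied local identifiability, and Ouyang and Xu (2022) obtained global identifiability by applying Kruskal's theorem to each subject. Their condition on the items is the same as in a model without covariates. Recent work on diagnostic models follows a similar route (Huang, Ouyang \& Kang, 2026).

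It is known that covariates can help. A covariate that shifts the class probabilities can play the role of one more item (Hui \& Walter, 1980; Kasahara \& Shimotsu, 2009). Related gains appear in the local analysis of Forcina (2008) and, for grade of membership models, in Xu and Gu (2026). Closest in spirit to our work, Deb, Saha, Guntuboyina and Sen (2018) showed that a nonconstant logistic weight identifies a two-component mixture with one known component. For other mixtures of regressions, see Jiang and Tanner (1999) and Gr\"un and Leisch (2008). To our knowledge, it has remained open how far the logistic form lowers the Kruskal ranks needed for strict identifiability.

We answer this question for two blocks of items. With distinct slopes, the condition on the sum of three Kruskal ranks can be replaced by $I_1I_2\ge C+1$, and we determine exactly which triples $(I_1,I_2,C)$ guarantee identifiability. The conclusion holds at every parameter value that meets the condition, and the competing parameter value is unrestricted. For binary items as above, $2\sqrt{C+1}-2$ items take the place of $2C-1$. The main new tool is a lower bound on the total rank of the coefficients in any multiple of a matrix exponential sum.

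Section~\ref{sec:setup} describes the models and recalls the existing conditions. Section~\ref{sec:nonnec} shows that these conditions are not necessary. Section~\ref{sec:main} states the main results, Section~\ref{sec:example} applies them to an educational test, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplemental Material.

\section{Model Setup and Existing Works}\label{sec:setup}

\subsection{Regression Latent Class Models (RegLCMs)}

There are $J$ items, and the response to item $j$ lies in $\{0,\dots,M_j-1\}$ with $M_j\ge2$. There are $C\ge2$ classes, labeled $0,\dots,C-1$. A subject has primary covariates $x\in\bR^{p+1}$, with first entry one, and secondary covariates $z=(z_1,\dots,z_J)$, with $z_j\in\bR^q$. A variable may occur in both. The probability of a response pattern $\mathbf r=(r_1,\dots,r_J)$ is
\[
P(\mathbf r\mid x,z)=\sum_{c=0}^{C-1}\eta_c(x)\prod_{j=1}^J\theta_{jr_jc}(z),
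\]
where
\[
\eta_c(x)=\frac{\exp(x^T\beta_c)}{\sum_{l}\exp(x^T\beta_l)},\qquad
\theta_{jrc}(z)=\frac{\exp(\gamma_{jrc}+z_j^T\lambda_{jr})}{\sum_{l}\exp(\gamma_{jlc}+z_j^T\lambda_{jl})},
\]
and $\beta_0=0$, $\gamma_{j0c}=0$, $\lambda_{j0}=0$. The free coefficients form a vector $\vartheta=(\beta,\gamma,\lambda)\in\bR^d$. Classes $c$ and $c'$ \emph{differ on item} $j$ if $\gamma_{jrc}\ne\gamma_{jrc'}$ for some $r$. A \emph{relabeling} permutes the classes and then subtracts the new $\beta_0$ from every $\beta_c$.

To describe a continuous covariate, take covariate values $(x_i,z_i)$, $i=1,\dots,N$, and a direction $(\xi,\zeta)$, where the first entry of $\xi$ is zero. The \emph{design} consists of the points
\begin{equation}\label{eq:design}
(x_i+t\xi,\ z_i+t\zeta),\qquad i=1,\dots,N,\quad t\text{ in an open interval containing }0 .
\end{equation}
For a variable such as age, $\xi$ and $\zeta$ indicate the positions in which it occurs. The other covariates may be discrete. With several continuous covariates, any linear combination of their directions can be used. The choice $(\xi,\zeta)=0$ is allowed and gives the design of Ouyang and Xu (2022). Proposition~\ref{prop:finite} below replaces the intervals by finitely many points. We call
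\[
b_c=\xi^T\beta_c\qquad\text{and}\qquad\delta_{jr}=\zeta_j^T\lambda_{jr}
\]
the \emph{slopes} and the \emph{direct effects}.

Two parameter values are \emph{equivalent} if they give the same response distribution at every design point. The model is \emph{strictly identifiable at} $\vartheta$ if every $\vartheta'\in\bR^d$ equivalent to $\vartheta$ is a relabeling of it. It is \emph{generically identifiable} if this holds for Lebesgue-almost every $\vartheta$. It is \emph{locally identifiable at} $\vartheta$ if some neighborhood of $\vartheta$ contains no other equivalent value.

\subsection{Regression Cognitive Diagnosis Models (RegCDMs)}

In a RegCDM the classes are the attribute profiles $\alpha\in\{0,1\}^K$, so $C=2^K$. A binary $J\times K$ matrix $Q$ records which attributes each item requires: the intercept $\gamma_{jr\alpha}$ depends on $\alpha$ only through those $\alpha_k$ with $q_{jk}=1$. Since we place no restriction on $\vartheta'$, conditions for strict identifiability of RegLCMs apply to RegCDMs as well.

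\subsection{Identifiability Conditions in Earlier Work}

For a set $\mathcal A$ of items, let $\Phi_{\mathcal A}$ be the matrix whose $c$th column is the joint distribution of these items in class $c$ at $z=0$. For empty $\mathcal A$ it is a row of ones, and for the set of all items we write $\Phi$. The \emph{Kruskal rank} of a matrix is the largest $k$, at most the number of columns, such that any $k$ columns are linearly independent. The earlier literature uses the following conditions.
\begin{enumerate}[leftmargin=1.6cm]
\item[(A1)] $\prod_jM_j-1\ge C\sum_j(M_j-1)+C-1$.
\item[(A2)] The coefficients and covariates are finite.
\item[(A3)] The matrix with rows $x_i^T$ has full column rank, and so does the matrix with rows $(1,z_{ij}^T)$ for each $j$.
\item[(A4)] The matrix $\Phi$, with one reference row deleted, has full column rank.
\item[(A4$'$)] At zero covariates, the Jacobian of the response distribution with respect to the free probabilities $\eta_c$ and $\theta_{jrc}$ has full column rank.
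\item[(C4)] The items can be partitioned into three blocks whose matrices have Kruskal ranks summing to at least $2C+2$.
\end{enumerate}
Conditions (A1)--(A4) are due to Huang and Bandeen-Roche (2004). Theorem~3 of Ouyang and Xu (2022) gives strict identifiability under (A1)--(A3) and (C4). Their Theorem~4 gives generic identifiability, and for binary items it requires $J\ge2\lceil\log_2C\rceil+1$. Condition (A2) is part of our setup, and we do not need (A1).

\section{Sufficiency but Non-necessity of Ouyang and Xu (2022)}\label{sec:nonnec}

Conditions (A4), (A4$'$) and (C4) concern the response distribution of a single subject. The next proposition shows that all three can fail in an identifiable model.

\begin{proposition}\label{prop:nonnec}
Let $C=8$, $J=6$, $M_j=2$, $p=1$ and $q=0$, and let the covariate take at least $64$ distinct values. Suppose that its eight coefficients are distinct, and that $\theta_{j1c}=y_c$ for all $j$, where $y_0,\dots,y_7$ are distinct. Then (A1)--(A3) hold, and (A4), (A4$'$) and (C4) fail. Nevertheless, the model is strictly identifiable at this parameter value.
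\end{proposition}

Hence the necessity statements in Proposition~1 and Theorem~2 of Ouyang and Xu (2022), read at a given parameter value, do not hold for every design satisfying (A3). Each subject may admit alternative class probabilities, but these alternatives need not fit one logistic regression.

The example is also beyond any argument that treats the covariate merely as an additional item. If $\Phi$ has a nonzero kernel, unrestricted class probabilities can be moved along it without changing the response distribution. A proof must therefore use the logistic form.

\section{Sufficient and Sharp Identifiability Conditions}\label{sec:main}

Choose disjoint item sets $\cJ_1$ and $\cJ_2$, of which the first may be empty. Their union $\cJ$ need not contain all items. Let $I_1$ and $I_2$ be the Kruskal ranks of $\Phi_{\cJ_1}$ and $\Phi_{\cJ_2}$.

Let $\Lambda$ be the set of rational linear combinations of the direct effects $\delta_{jr}$ with $j\in\cJ$. Classes $c$ and $c'$ are \emph{tied} if $b_c-b_{c'}\in\Lambda$. This relation partitions the classes into \emph{groups}, and $s$ denotes the size of the largest group.

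In the main case, the continuous covariate has no direct effect on the items in $\cJ$. Then $\Lambda=\{0\}$, and $s=1$ says that the slopes are distinct. The absence of direct effects need not be known or imposed in estimation. In general $\Lambda$ is countable, so if $\xi\neq0$, then $s=1$ for almost every $\beta$, whatever $\gamma$ and $\lambda$ may be.

\begin{theorem}[Strict Identifiability for RegLCMs]\label{thm:main}
Under (A3), a RegLCM is strictly identifiable at every $\vartheta$ that satisfies the following conditions for some $\cJ_1$ and $\cJ_2$.
\begin{enumerate}[leftmargin=1.6cm]
\item[(D1)] At least one of the following holds:
\[
\text{(a)}\quad s\,\lfloor I_1/s\rfloor\lfloor I_2/s\rfloor\ge C+1;\qquad\quad
\text{(b)}\quad I_2=C\ \text{ and }\ I_1\ge\min\{s,(C+1)/2\}.
\]
\item[(D2)] For each group $G$ with $|G|\ge2$, the set $\cJ$ can be partitioned into three blocks whose matrices, restricted to the columns in $G$, have Kruskal ranks summing to at least $2|G|+2$.
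\end{enumerate}
In particular, if no two classes are tied, it suffices that
\begin{equation}\label{eq:product}
I_1I_2\ge C+1\qquad\text{or}\qquad\max\{I_1,I_2\}=C .
\end{equation}
\end{theorem}

Kruskal's inequality is thus needed only among tied classes. For comparison, using the covariate as the third block in Kruskal's theorem would require $I_1+I_2\ge C+2$. The following corollary relates the theorem to the earlier results, and its last part shows that some condition within groups is unavoidable.

\begin{corollary}\label{cor:main}
Assume (A3).
\begin{enumerate}[label=(\roman*)]
\item Condition (C4) implies (D1) and (D2) for every direction $(\xi,\zeta)$, including zero. Hence Theorem~\ref{thm:main} contains Theorem~3 of Ouyang and Xu (2022).
\item Suppose that $s=1$ and that any two classes differ on every item in $\cJ$. If $|\cJ|\ge2\sqrt{C+1}-2$, the model is strictly identifiable at $\vartheta$.
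\item Suppose that $p=1$, $q=0$, $\xi=(0,1)^T$, that $\cJ$ contains all items, and that (D1) holds. The model is strictly identifiable at $\vartheta$ if and only if, for each group $G$, the covariate-free model formed by the classes in $G$, with weights proportional to $\eta_c((1,0)^T)$, is strictly identifiable.
\end{enumerate}
\end{corollary}

For $C=8$, part (ii) asks for $4$ binary items where (C4) can need $15$. For $C=99$ the numbers are $18$ and $197$. The next theorem shows that \eqref{eq:product} cannot be weakened for any values of the two ranks.

\begin{theorem}[Sharpness of the Product Condition]\label{thm:sharp}
Let $I_1$ and $I_2$ be positive integers with $I_1I_2\le C$ and $\max\{I_1,I_2\}<C$. There is a RegLCM with two items, $p=1$, $q=0$ and slopes $0,1,\dots,C-1$ whose item matrices have Kruskal ranks $I_1$ and $I_2$, and which is not strictly identifiable even when the covariate ranges over $\bR$.
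\end{theorem}

\begin{example}\label{ex:four}
For $C=4$ and two binary items, the following models give the same response distribution for every $t$. Each pair lists the success probabilities of the two items, and the class probabilities are proportional to the weights.
\[
\begin{array}{l|cccc}
\text{First model}&(.2,.2)&(.4,.4)&(.6,.6)&(.8,.8)\\
\text{Weights}&1&3e^t&3e^{2t}&e^{3t}\\\hline
\text{Second model}&(.2,.2)&(.2,.6)&(.8,.4)&(.8,.8)\\
\text{Weights}&1&e^t&e^t&e^{2t}
\end{array}
\]
\end{example}

The second model in Example~\ref{ex:four} has two equal slopes. If equal slopes are excluded from the parameter space, the number of items need not grow with $C$ at all. Let $\Omega$ be the open set of parameter values at which the slopes are distinct and any two classes differ on at least two items. The direct effects are arbitrary.

\begin{theorem}[Local and Generic Identifiability for RegLCMs]\label{thm:two}
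Assume (A3).
\begin{enumerate}[label=(\roman*)]
\item Equivalent points of $\Omega$ are relabelings of each other. In particular, the model is locally identifiable at every point of $\Omega$.
\item If $\xi\ne0$ and $J\ge2$, the model is generically identifiable for every $C$.
\end{enumerate}
\end{theorem}

In part (i), two items cannot be replaced by one. For a single binary item, the weights $1,(1+a)e^t,ae^{2t}$ and the success probabilities $u,(au+v)/(1+a),v$ give the overall success probability $(u+ve^t)/(1+e^t)$ for every $a>0$.

We now turn to RegCDMs. Proposition~3 of Ouyang and Xu (2022) requires two identity submatrices in $Q$, together with further items that separate all classes. One triangular submatrix is enough when no classes are tied.

\begin{proposition}[Strict Identifiability for RegCDMs]\label{prop:cdm}
Assume (A3). Suppose that, after permuting rows and columns, the first $K$ rows of $Q$ form a lower triangular matrix with unit diagonal. Suppose also that, for each $k\le K$, any two profiles that disagree only in $\alpha_k$ differ on item $k$. If $s=1$ for $\cJ=\{1,\dots,K\}$, the RegCDM is strictly identifiable at $\vartheta$.
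\end{proposition}

Finally, the continuous covariate need not be observed on a whole interval. The proof of part (ii) below adapts the argument of Sontag (2002).

\begin{proposition}[Finite Designs]\label{prop:finite}
Theorems~\ref{thm:main} and~\ref{thm:two} remain true for the following designs.
\begin{enumerate}[label=(\roman*)]
\item The direction has $\zeta=0$, and for each $i$ the interval in \eqref{eq:design} is replaced by any $C^2$ distinct values of $t$.
\item The subjects include $2d+1$ disjoint sets that each satisfy (A3), and the design consists of the $N$ points $(x_i+t_i\xi,z_i+t_i\zeta)$. Here $(t_1,\dots,t_N)$ is any vector outside a null set that does not depend on $\vartheta$.
\end{enumerate}
\end{proposition}

\section{Assessment Example}\label{sec:example}

Ouyang and Xu (2022, Table~1) examine $25$ items from the 2007 Trends in International Mathematics and Science Study, with $K=7$ attributes and gender as the covariate. The $Q$-matrix contains no identity submatrix, and they obtain generic identifiability only. Seven of its rows are as follows.
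\[
\begin{array}{c|ccccccc}
\text{Item}&\alpha_1&\alpha_2&\alpha_3&\alpha_5&\alpha_4&\alpha_6&\alpha_7\\\hline
1&1&0&0&0&0&0&0\\
3&1&1&0&0&0&0&0\\
5&1&0&1&0&0&0&0\\
9&0&0&0&1&0&0&0\\
10&0&0&0&1&1&0&0\\
6&0&0&0&1&0&1&0\\
12&1&0&0&0&0&0&1
\end{array}
\]
Suppose that a continuous primary covariate, such as a prior test score, were also recorded. By Proposition~\ref{prop:cdm}, the model would be strictly identifiable under three conditions: the slopes are distinct, the score has no direct effect on these seven items, and each of them always responds to a change in its diagonal attribute. Gender could affect all $25$ items, and the score could directly affect the other $18$. This is a statement about the test design. With gender alone, Proposition~\ref{prop:cdm} does not apply.

\section{Discussion}\label{sec:disc}

A continuous covariate in the membership model changes the requirement on Kruskal ranks from a sum to a product. For distinct slopes and no direct effects, Theorems~\ref{thm:main} and~\ref{thm:sharp} show that \eqref{eq:product} describes exactly the triples $(I_1,I_2,C)$ that guarantee strict identifiability. This does not make \eqref{eq:product} necessary at each parameter value, as Theorem~\ref{thm:two} shows.

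The gain relies on the logistic link and on a covariate with many values. Our results give no bound on estimation error, which may be large when slopes are close or the covariate has a narrow range. We do not know whether (D1) is sharp for $s\ge2$, whether $\Lambda$ can always be replaced by $\{0\}$, or what the best condition is for three or more blocks.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Allman, E. S., Matias, C., \& Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics, 37}, 3099--3132.
\item Bocci, C., Chiantini, L., \& Ottaviani, G. (2014). Refined methods for the identifiability of tensors. \emph{Annali di Matematica Pura ed Applicata, 193}, 1691--1702.
\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics, 32}, 189--218.
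\item Deb, N., Saha, S., Guntuboyina, A., \& Sen, B. (2018). Two-component mixture model in the presence of covariates. arXiv:1810.07897.
\item Domanov, I., \& De Lathauwer, L. (2013). On the uniqueness of the canonical polyadic decomposition of third-order tensors, Part II. arXiv:1301.4603.
\item Forcina, A. (2008). Identifiability of extended latent class models with individual covariates. \emph{Computational Statistics \& Data Analysis, 52}, 5263--5268.
\item Gr\"un, B., \& Leisch, F. (2008). Identifiability of finite mixtures of multinomial logit models with varying and fixed effects. \emph{Journal of Classification, 25}, 225--247.
\item Huang, G.-H., \& Bandeen-Roche, K. (2004). Building an identifiable latent class model with covariate effects on underlying and measured variables. \emph{Psychometrika, 69}, 5--32.
\item Huang, Z., Ouyang, J., \& Kang, K. (2026). Endogeneity-aware cognitive diagnostic model for multidomain ordinal assessments. arXiv:2608.10913.
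\item Hui, S. L., \& Walter, S. D. (1980). Estimating the error rates of diagnostic tests. \emph{Biometrics, 36}, 167--171.
\item Jiang, W., \& Tanner, M. A. (1999). On the identifiability of mixtures-of-experts. \emph{Neural Networks, 12}, 1253--1258.
\item Kasahara, H., \& Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. \emph{Econometrica, 77}, 135--175.
\item Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications, 18}, 95--138.
\item Lovitz, B., \& Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum of Mathematics, Sigma, 11}, e27.
\item Ouyang, J., \& Xu, G. (2022). Identifiability of latent class models with covariates. \emph{Psychometrika, 87}, 1343--1360. Results are numbered as in arXiv:2103.14885.
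\item Pollard, J. M. (1974). A generalisation of the theorem of Cauchy and Davenport. \emph{Journal of the London Mathematical Society (2), 8}, 460--462.
\item Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science, 12}, 553--583.
\item Tahmasebi, B., Motahari, S. A., \& Maddah-Ali, M. A. (2018). On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.
\item Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics, 34}, 1265--1269.
\item Xu, Z., \& Gu, Y. (2026). Covariate-assisted grade of membership models via shared latent geometry. arXiv:2601.17265.
\end{list}

\newpage
\begin{center}\textbf{\large Supplemental Material}\end{center}

Section~\ref{sec:proofs} states four lemmas and derives the results of the paper from them. Section~\ref{sec:lemmas} proves the lemmas other than Kruskal's theorem.

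\appendix
\section{Proofs of Propositions and Theorems}\label{sec:proofs}

The first two lemmas are known. The second is a form of Sylvester's rank inequality.

\begin{lemma}[Kruskal, 1977]\label{lem:kruskal}
Let three real matrices have $n$ columns each, denoted by $u_c$, $v_c$ and $w_c$, and Kruskal ranks summing to at least $2n+2$. Then $\sum_cu_c\otimes v_c\otimes w_c$ is not a sum of fewer than $n$ rank-one arrays. Its expression as a sum of $n$ rank-one arrays is unique up to the order of the terms.
\end{lemma}

\begin{lemma}\label{lem:sylvester}
Let two matrices over a field have $C$ columns each, denoted by $u_c$ and $v_c$, and Kruskal ranks $I_1,I_2\ge1$. A linear combination of $n$ of the matrices $u_cv_c^T$, with nonzero coefficients, has rank at least $\min\{n,I_1,I_2,I_1+I_2-n\}$. Consequently, the matrix with columns $u_c\otimes v_c$ has Kruskal rank at least $\min\{C,I_1+I_2-1\}$.
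\end{lemma}

A prime marks quantities that belong to $\vartheta'$.

\begin{lemma}\label{lem:direct}
If $\vartheta$ and $\vartheta'$ are equivalent, their response distributions agree at the points \eqref{eq:design} for all real $t$, and $\delta_{jr}=\delta'_{jr}$ for all $j$ and $r$.
\end{lemma}

For the key lemma, let $\bF$ be a field. A \emph{series} is a formal sum $\sum_wh_wy^w$ with real exponents and coefficients in $\bF$ that has only finitely many nonzero terms below any given exponent. Series form a field: a nonzero series is a single term times $1-g$, where $g$ has only positive exponents, and $1-g$ has inverse $\sum_{n\ge0}g^n$. For a matrix of series $H=\sum_wH_wy^w$, define
\[
\wt(H)=\sum_w\rank H_w\in\{0,1,\dots,\infty\}.
\]

\begin{lemma}\label{lem:key}
Let $u_c$ and $v_c$ be as in Lemma~\ref{lem:sylvester}, over $\bF$. Let $m_0,\dots,m_{C-1}$ be real numbers, with no value occurring more than $s$ times, and put $F=\sum_cy^{m_c}u_cv_c^T$. If (D1) holds and the series $h$ has at least two nonzero terms, then $\wt(hF)\ge C+1$.
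\end{lemma}

We use the following notation for a fixed subject $i$. Let $\eta_c(t)$ and $\theta_{jc}(t)=(\theta_{jrc}(t))_r$ be the probabilities at $(x_i+t\xi,z_i+t\zeta)$, and let $a_c=\exp(x_i^T\beta_c)$. Then
\begin{equation}\label{eq:line}
\eta_c(t)=\frac{a_ce^{b_ct}}{D(t)},\qquad D(t)=\sum_ca_ce^{b_ct},\qquad
\theta_{jrc}(t)=\frac{\theta_{jrc}(0)e^{\delta_{jr}t}}{\sum_l\theta_{jlc}(0)e^{\delta_{jl}t}} .
\end{equation}
Put $\delta_j^*=\max_r\delta_{jr}$, and multiply entry $r$ of $\theta_{jc}(t)$ by $e^{(\delta_j^*-\delta_{jr})t}$. The result is
\begin{equation}\label{eq:g}
g_{jc}(t)=\frac{e^{\delta_j^*t}}{\sum_l\theta_{jlc}(0)e^{\delta_{jl}t}}\ \theta_{jc}(0).
\end{equation}
As $t\to\infty$, this vector tends to a positive multiple $g_{jc}(\infty)$ of $\theta_{jc}(0)$. By Lemma~\ref{lem:direct}, the multipliers are the same for equivalent parameter values.

We also use an observation from Huang and Bandeen-Roche (2004) and Ouyang and Xu (2022). Changing $z$ multiplies the rows and columns of $\Phi_{\mathcal A}$ by nonzero factors, so it does not change the Kruskal rank of any set of columns.

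\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\vartheta'$ be equivalent to $\vartheta$. By Lemma~\ref{lem:direct}, both have the same $\Lambda$.

\emph{Step 1: We identify the contribution of each group, using only (D1).}
Choose a rational subspace $\Gamma$ of $\bR$ complementary to $\Lambda$. Let $m_c$ and $m_c'$ be the components of $b_c$ and $b_c'$ in $\Gamma$. The groups of $\vartheta$ are the level sets of $c\mapsto m_c$.

Let $\bF$ be the field of meromorphic functions of $t$ generated over $\bR$ by the functions $e^{\delta t}$ with $\delta\in\Lambda$. The functions $e^{mt}$ with $m\in\Gamma$ are linearly independent over $\bF$. This follows by clearing denominators, because exponentials with distinct real exponents are linearly independent over $\bR$. Hence replacing $e^{mt}$ by $y^m$ embeds the ring of their finite $\bF$-linear combinations in the field of series.

Fix $i$. Let $u_c(t)$ and $v_c(t)$ be the response distributions of $\cJ_1$ and $\cJ_2$ in class $c$. The joint distribution of the two blocks is the matrix $F/D$, where
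\[
F=\sum_ce^{m_ct}\,\bigl(a_ce^{(b_c-m_c)t}u_c(t)\bigr)\,v_c(t)^T .
\]
The vectors in parentheses and the vectors $v_c(t)$ arise from $\Phi_{\cJ_1}$ and $\Phi_{\cJ_2}$ by scaling rows and columns by nonzero elements of $\bF$. Their Kruskal ranks over $\bF$ are therefore $I_1$ and $I_2$.

Equivalence gives $DF'=D'F$. Thus $F'=hF$ for the nonzero series $h=D'/D$. Since $F'$ is a sum of $C$ terms with rank-one coefficients, $\wt(F')\le C$. Lemma~\ref{lem:key} forces $h=\kappa y^\mu$ with $0\ne\kappa\in\bF$. Comparing coefficients in $F'=\kappa y^\mu F$ and dividing by $D'=\kappa y^\mu D$, we obtain
\begin{equation}\label{eq:groups}
\sum_{c:\,m_c=m}\eta_c(t)u_c(t)v_c(t)^T=\sum_{c:\,m'_c=m+\mu}\eta'_c(t)u'_c(t)v'_c(t)^T
\end{equation}
for every $m$ and all real $t$. A nonempty sum here has positive entries. So \eqref{eq:groups} matches the groups $G$ of $\vartheta$ bijectively with the groups $G'$ of $\vartheta'$. The matching does not depend on $i$, because $\mu=\min_cm'_c-\min_cm_c$.

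\emph{Step 2: We separate the classes within each group.}
Put $t=0$ in \eqref{eq:groups}. We have $|G'|\ge|G|$, by (D2) and Lemma~\ref{lem:kruskal} if $|G|\ge2$, and trivially if $|G|=1$. Both models have $C$ classes, so $|G'|=|G|$ for every group. The terms on the two sides therefore agree up to order, again by Lemma~\ref{lem:kruskal} if $|G|\ge2$. Their factors are probability vectors, which fixes the scaling. Thus there is a permutation $\pi_i$, mapping each $G$ onto $G'$, such that $\eta_c(x_i)=\eta'_{\pi_i(c)}(x_i)$ and
\begin{equation}\label{eq:logits}
\gamma_{jrc}+z_{ij}^T\lambda_{jr}=\gamma'_{jr\pi_i(c)}+z_{ij}^T\lambda'_{jr}\qquad(j\in\cJ).
\end{equation}

\emph{Step 3: We align the labels across subjects.}
Averaging \eqref{eq:logits} over $c$ shows that $z_{ij}^T(\lambda_{jr}-\lambda'_{jr})$ does not depend on $i$. By (A3), $\lambda_{jr}=\lambda'_{jr}$, and so $\gamma_{jrc}=\gamma'_{jr\pi_i(c)}$ for $j\in\cJ$. Each Kruskal rank in (D2) is at least two, so any two classes in one group differ on an item in $\cJ$. It follows that $\pi_i$ does not depend on $i$. Relabel $\vartheta'$ so that this permutation is the identity. Then $x_i^T\beta_c=x_i^T\beta'_c$ for all $i$ and $c$, and (A3) gives $\beta=\beta'$.

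\emph{Step 4: We identify the remaining items.}
Fix $j\notin\cJ$ and a subject $i$. Rescaling the joint distribution of $\cJ\cup\{j\}$ as in \eqref{eq:g} gives
\[
\sum_ca_ce^{b_ct}\Bigl(\bigotimes_{l\in\cJ}g_{lc}(t)\Bigr)\otimes\bigl(g_{jc}(t)-g'_{jc}(t)\bigr)=0 .
\]
Let $B$ be the set of classes with $\theta_{jc}(0)\ne\theta'_{jc}(0)$. The terms outside $B$ vanish identically. Suppose that $B$ is nonempty, and let $b$ be its largest slope. Dividing by $e^{bt}$ and letting $t\to\infty$ yields
\[
\sum_{c\in B:\,b_c=b}a_c\Bigl(\bigotimes_{l\in\cJ}g_{lc}(\infty)\Bigr)\otimes\bigl(g_{jc}(\infty)-g'_{jc}(\infty)\bigr)=0 .
\]
The classes in this sum lie in one group $G$. The columns of $\Phi_{\cJ}$ in $G$ are linearly independent. For $|G|\ge2$ this follows from Lemma~\ref{lem:sylvester}, since any two of the ranks in (D2) sum to at least $|G|+2$. Hence $g_{jc}(\infty)=g'_{jc}(\infty)$ for each class in the sum. The probability vectors $\theta_{jc}(0)$ and $\theta'_{jc}(0)$ are then proportional, and so equal, which is a contradiction. Thus $B$ is empty for every $i$, and (A3) identifies $\gamma_{jrc}$ and $\lambda_{jr}$.
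\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) Let $k_1\ge k_2\ge k_3$ be the ranks in (C4). Take the first block as $\cJ_1$ and the union of the others as $\cJ_2$. Then $I_1\ge(2C+2)/3\ge(C+1)/2$. Also $k_2+k_3\ge C+2$, so $I_2=C$ by Lemma~\ref{lem:sylvester}. This proves (D1)(b).

For a group of size $n\ge2$, the restricted ranks are at least $\min\{k_l,n\}$. So (D2) follows if $\sum_l(n-k_l)_+\le n-2$, where $w_+=\max\{w,0\}$. This is clear if all three terms vanish. Otherwise
\[
\sum_l(n-k_l)_+\le\sum_l(C-k_l)-(C-n)\le n-2 .
\]

(ii) Each item in $\cJ$ has Kruskal rank at least two. By Lemma~\ref{lem:sylvester} and induction, a block of $n$ such items has Kruskal rank at least $\min\{C,n+1\}$. Split $\cJ$ as evenly as possible. Then either one rank equals $C$, or $I_1I_2\ge\lfloor(|\cJ|+2)^2/4\rfloor\ge C+1$.

(iii) Suppose that each group model is identifiable, and let $\vartheta'$ be equivalent to $\vartheta$. Here $m_c=b_c$ and $m'_c=b'_c$. Evaluate \eqref{eq:groups} where the covariate is zero. If $|G'|<|G|$, splitting a class of $G'$ in arbitrary proportions gives infinitely many $|G|$-class representations of the group model, which is impossible. Hence $|G'|=|G|$ for all groups. The classes then match, with equal probabilities at zero and with slopes shifted by the common constant $\mu$. So $\vartheta'$ is a relabeling. Conversely, replace one group by a different representation with the same slope and total weight. This gives an equivalent parameter value that is not a relabeling.
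\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $n=C-1$ and $m=I_1+I_2-2$. Then $m<n$. Indeed, this follows from $\max\{I_1,I_2\}<C$ if one rank is one, and from $I_1+I_2\le I_1I_2\le C$ otherwise.

\emph{Step 1: We construct a matrix polynomial with a common factor.}
For $c=0,\dots,n$, let $u_c=(1,c,\dots,c^{I_1-1})^T$ and $v_c=(1,c,\dots,c^{I_2-1})^T$. These Vandermonde families have Kruskal ranks $I_1$ and $I_2$. Define
\[
F(y)=\sum_{c=0}^n\binom ncy^cu_cv_c^T .
\]
With indices starting at zero, entry $(k,k')$ of $F$ is $(y\,d/dy)^{k+k'}(1+y)^n$. Since $k+k'\le m$, it is divisible by $(1+y)^{n-m}$. Therefore
\begin{equation}\label{eq:cancel}
\frac{F(y)}{(1+y)^n}=\frac{\sum_{l=0}^mA_ly^l}{(1+y)^m},\qquad\text{with }(A_l)_{00}=\binom ml .
\end{equation}
Expanding $F(y)(1+y)^{m-n}$ in powers of $y$ expresses $A_l$ as a combination of the $u_cv_c^T$ with $c\le l$. Expanding in powers of $1/y$ expresses it through those with $c\ge n-m+l$. Hence
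\[
\sum_{l=0}^m\rank A_l\le\sum_{l=0}^m\min\{l+1,\,I_1,\,I_2,\,m-l+1\}=I_1I_2 .
\]
The equality holds because the $l$th minimum counts the entries $(k,k')$ with $k+k'=l$.

\emph{Step 2: We decompose each $A_l$ with positive weights.}
Let $\rho=\rank A_l$. Taking the Schur complement of the top left entry, we can write
\[
\binom ml^{-1}A_l=\begin{pmatrix}1&v^T\\u&uv^T+UV^T\end{pmatrix},
\]
where $U$ and $V$ have $\rho-1$ columns. Choose $w_1,\dots,w_\rho\in\bR^{\rho-1}$ with $\sum_kw_k=0$ and with $\rho^{-1}\sum_kw_kw_k^T$ equal to the identity. The vertices of a suitably scaled regular simplex will do. Then
\[
A_l=\frac1\rho\binom ml\sum_{k=1}^\rho\begin{pmatrix}1\\u+Uw_k\end{pmatrix}\begin{pmatrix}1\\v+Vw_k\end{pmatrix}^T .
\]
With $y=e^t$, each side of \eqref{eq:cancel} is now a mixture, with multinomial logistic weights, of products of vectors whose first entries are one. The left side has $C$ terms with distinct slopes. The right side has at most $I_1I_2\le C$ terms and only $m+1<C$ distinct slopes.

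\emph{Step 3: We pass to probability vectors.}
For $I\ge2$ and $\varepsilon>0$, let $L_I$ be the invertible linear map on $\bR^I$ with
\[
L_I(1,o_1,\dots,o_{I-1})^T=\Bigl(\tfrac1I-\varepsilon\sum_ko_k,\ \tfrac1I+\varepsilon o_1,\ \dots,\ \tfrac1I+\varepsilon o_{I-1}\Bigr)^T .
\]
For $I=1$, let $L_1(1)=(1/2,1/2)^T$. For small $\varepsilon$, these maps send all of the finitely many vectors above to positive probability vectors. They are injective, so they preserve Kruskal ranks. Multiply \eqref{eq:cancel} by $L_{I_1}$ on the left and by $L_{I_2}^T$ on the right. If necessary, split a class on the right side to reach $C$ classes. We obtain two equivalent RegLCMs with different numbers of distinct slopes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(i) We find the first class by identification at infinity (Chamberlain, 1986), and the others one at a time. Let $\vartheta,\vartheta'\in\Omega$ be equivalent, and relabel both so that their slopes decrease. Fix $i$. Then $a_0=a'_0=1$ and $b_0=b'_0=0$. Put $g_c(t)=\bigotimes_jg_{jc}(t)$. The rescaled response distribution is
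\[
H(t)=\sum_c\eta_c(t)g_c(t)=\sum_c\eta'_c(t)g'_c(t).
\]
Letting $t\to\infty$ gives $H(\infty)=g_0(\infty)=g'_0(\infty)$. The array $g_c(\infty)$ is a positive multiple of $\bigotimes_j\theta_{jc}(0)$, so it determines every $\theta_{jc}(0)$ and hence the function $g_c(t)$. Thus class $0$ is the same in both models.

Suppose that $a_c$, $b_c$ and $g_c(t)$ agree in the two models for all $c<k$. The sum $\sum_ca_ce^{b_ct}(g_c(t)-H(t))$ is zero, as is its primed version. Therefore
\[
\sum_{c\ge k}a_ce^{b_ct}\bigl(g_c(t)-H(t)\bigr)=\sum_{c\ge k}a'_ce^{b'_ct}\bigl(g'_c(t)-H(t)\bigr).
\]
As $t\to\infty$, the left side is $e^{b_kt}\{a_k(g_k(\infty)-g_0(\infty))+o(1)\}$, with a nonzero leading coefficient. The same holds on the right. Hence $b_k=b'_k$ and
\[
a'_kg'_k(\infty)=a_kg_k(\infty)+(a'_k-a_k)g_0(\infty).
\]
Classes $0$ and $k$ differ on two items. Arrange these arrays as matrices, with one of the two items indexing the rows and all other items indexing the columns. The left side has rank one, while the right side has rank two unless $a'_k=a_k$. So $a'_k=a_k$ and $g'_k(\infty)=g_k(\infty)$, which completes the induction.

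The labeling does not depend on $i$, so (A3) gives $\vartheta=\vartheta'$. Local identifiability follows because $\Omega$ is open and there are finitely many relabelings.

(ii) Regard the response probabilities at the design points as analytic functions of $\vartheta$. Let $\rho$ be the largest number of them whose differentials are independent at some point of $\Omega$. Suppose that $\rho<d$. Near that point, the common level set of those $\rho$ functions is a connected manifold of positive dimension. By maximality of $\rho$, every response probability is constant on it, contrary to (i).

Hence some $d$ of the functions form an analytic map $\Pi:\bR^d\to\bR^d$ whose Jacobian determinant is not identically zero, and so is nonzero almost everywhere. By the inverse function theorem, preimages of null sets under $\Pi$ are null. Since $\xi\ne0$ and $J\ge2$, the complement of $\Omega$ lies in finitely many hyperplanes. Therefore $\Pi^{-1}(\Pi(\bR^d\setminus\Omega))$ is null. For $\vartheta$ outside this set, all equivalent values lie in $\Omega$, and (i) applies.
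\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cdm}]
Suppose that $\sum_\alpha w_\alpha\bigotimes_{k\le K}\theta_{k\alpha}=0$, with the item probability vectors evaluated at $z=0$. The vector $\theta_{1\alpha}$ depends only on $\alpha_1$. Its two values are distinct probability vectors, so they are linearly independent. Thus for each fixed $\alpha_1$, the sum of $w_\alpha\bigotimes_{k\ge2}\theta_{k\alpha}$ over the other attributes vanishes. With $\alpha_1$ fixed, $\theta_{2\alpha}$ depends only on $\alpha_2$, and the argument repeats. After $K$ steps we find that every $w_\alpha$ is zero. Theorem~\ref{thm:main} now applies with $\cJ_1$ empty and $I_2=C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $f_{i\mathbf r}(\vartheta,\vartheta',t)$ be the difference between the two probabilities of pattern $\mathbf r$ at $(x_i+t\xi,z_i+t\zeta)$.

(i) If $\zeta=0$, then $DD'f_{i\mathbf r}$ is a real linear combination of the at most $C^2$ exponentials $e^{(b_c+b'_{c'})t}$. By Rolle's theorem and induction, a nonzero combination of this kind has at most $C^2-1$ real zeros. So agreement at $C^2$ values of $t$ implies agreement for all $t$.

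(ii) Suppose that a pair $(\vartheta,\vartheta')$ violates Theorem~\ref{thm:main} or Theorem~\ref{thm:two}(i) on the finite design. Apply that theorem to the design \eqref{eq:design} built from each of the $2d+1$ sets. The $l$th set must contain a subject $i_l$ for which some $f_{i_l\mathbf r_l}$ is not identically zero in $t$. This analytic function vanishes at $t_{i_l}$ to a finite order $\nu_l\ge1$, so
\[
\partial_t^{\nu_l-1}f_{i_l\mathbf r_l}(\vartheta,\vartheta',t_{i_l})=0,\qquad
\partial_t^{\nu_l}f_{i_l\mathbf r_l}(\vartheta,\vartheta',t_{i_l})\ne0,\qquad l=1,\dots,2d+1 .
\]
For fixed subjects, patterns and orders, the implicit function theorem shows that these conditions define a smooth submanifold of $\bR^{2d}\times\bR^{2d+1}$ of dimension $2d$, or the empty set. Its projection to the coordinates $(t_{i_1},\dots,t_{i_{2d+1}})$ is null. There are countably many choices, so a violation is possible only for a null set of $(t_1,\dots,t_N)$. The deduction of Theorem~\ref{thm:two}(ii) from part (i) is valid for any design.
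\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonnec}]
Condition (A1) reads $63\ge55$, and (A2) and (A3) are immediate. A row of $\Phi$ depends only on the number of successes, so $\rank\Phi\le7$ and (A4) fails. By Lemma~\ref{lem:sylvester}, (C4) fails too. The columns of $\Phi$ each sum to one, so the entries of a kernel vector sum to zero. Such a vector gives a dependence among the columns of the Jacobian that belong to $\eta$, and (A4$'$) fails. Strict identifiability follows from Corollary~\ref{cor:main}(ii) and Proposition~\ref{prop:finite}(i), since $6\ge2\sqrt9-2$ and $C^2=64$.
\end{proof}

\section{Proofs of Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sylvester}]
Absorb the coefficients into the $u_c$, and write the combination as $UV^T$, where $U$ and $V$ have $n$ columns. Sylvester's inequality gives
\[
\rank(UV^T)\ge\min\{n,I_1\}+\min\{n,I_2\}-n=\min\{n,I_1,I_2,I_1+I_2-n\}.
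\]
This is positive for $1\le n\le I_1+I_2-1$, which proves the second statement.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:direct}]
The response probabilities are real analytic in $t$, so agreement on an interval extends to $\bR$. By \eqref{eq:line}, the odds of response $r$ against response $0$ on item $j$ are, in each class, a positive constant times $e^{\delta_{jr}t}$. The marginal odds lie between the smallest and the largest class odds. Their logarithm is therefore $\delta_{jr}t+O(1)$ as $t\to\infty$, which determines $\delta_{jr}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $E$ be the set of exponents occurring in $h$, so that $2\le|E|\le\infty$. For real $w$, put
\[
B_w=\{c:w-m_c\in E\},\qquad n_w=|B_w| .
\]
Thus $n_w$ counts the pairs $(c,\mu)$ with $\mu\in E$ and $m_c+\mu=w$. In particular,
\[
\sum_wn_w=C|E|,\qquad n_w\le\min\{C,s|E|\}.
\]
The coefficient of $y^w$ in $hF$ is $\sum_{c\in B_w}h_{w-m_c}u_cv_c^T$. Let $\rho_w$ be its rank. Lemma~\ref{lem:sylvester} gives
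\begin{equation}\label{eq:rho}
\rho_w\ge\min\{n_w,I_1,I_2,I_1+I_2-n_w\}.
\end{equation}
Sums of truncated representation counts are classical in additive number theory (Pollard, 1974). The difficulty here is that \eqref{eq:rho} says nothing when $n_w$ is large.

\emph{Case (b).} Here $\rho_w\ge\min\{n_w,I_1\}$. If $I_1\ge(C+1)/2$, we use $\rho_w\ge n_wI_1/C$ to get $\wt(hF)\ge|E|I_1\ge C+1$. If $I_1\ge s$, choose $\mu<\mu'$ in $E$. For each value $m$ taken by the $m_c$, the rank $\rho_{m+\mu}$ is at least the multiplicity of $m$. These ranks sum to at least $C$, and the larger exponent $\mu'+\max_cm_c$ contributes at least one more.

\emph{Case (a).} Put $k_1=\lfloor I_1/s\rfloor$, $k_2=\lfloor I_2/s\rfloor$ and $k=k_1+k_2$. We have $sk_1\le C$, $sk_2\le C$ and $sk_1k_2>C$. Hence $k_1,k_2\ge2$ and $C/s\ge k/2$. For $x\ge0$, define
\[
f(x)=\bigl(\min\{x,k_1,k_2,k-x\}\bigr)_+ .
\]
By \eqref{eq:rho}, $\rho_w\ge sf(n_w/s)$. The function $f$ is linear between consecutive integers, and $f(x)/x$ is nonincreasing. Also $\sum_{n\ge1}f(n)=k_1k_2$, because $f(n)$ is the length of the $n$th antidiagonal of a $k_1\times k_2$ array.

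If $|E|\le k-2$, then $f(|E|)\ge2$. Since $n_w/s\le|E|$,
\[
\wt(hF)\ge\sum_wn_w\frac{f(|E|)}{|E|}=Cf(|E|)\ge2C .
\]
For the rest of the proof, assume that $|E|\ge k-1$.

\emph{Step 1: A large count is preceded by many pairs.}
Let $T(x)=\sum_{l\ge1}(x-l)_+$. We claim that
\begin{equation}\label{eq:before}
\sum_{w'<w}n_{w'}\ge\sum_{l\ge1}(n_w-ls)_+=sT(n_w/s).
\end{equation}
Let $m^{(1)}>\dots>m^{(L)}$ be the distinct values of $m_c$ on $B_w$. The numbers $\mu_l=w-m^{(l)}$ are distinct elements of $E$. For each $l\le L$, at least $n_w-ls$ classes in $B_w$ have $m_c<m^{(l)}$. Each of them gives a pair $(c,\mu_l)$ with $m_c+\mu_l<w$. All these pairs are distinct and are counted on the left side of \eqref{eq:before}. The terms with $l>L$ vanish because $n_w\le Ls$. This proves the claim.

\emph{Step 2: We construct a concave function that converts counts into ranks.}
We have $T(x+1)=T(x)+x$ for $x\ge0$, and $T(n)=n(n-1)/2$ for integers $n\ge0$. Let $V$ be the continuous function on $[0,\infty)$ with $V(0)=0$ and with slope $f(n)/n$ on $[T(n),T(n+1)]$ for each $n\ge1$. It is concave, and it equals $k_1k_2$ on $[T(k),\infty)$. Moreover,
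\begin{equation}\label{eq:potential}
V(T(x+1))-V(T(x))=f(x)\qquad(x\ge0).
\end{equation}
Indeed, \eqref{eq:potential} holds at the integers by construction, and both sides are linear between consecutive integers.

\emph{Step 3: We sum over the exponents.}
List the exponents with $n_w>0$ as $w_1<w_2<\cdots$. This is possible because only finitely many lie below any bound. Put $x_l=n_{w_l}/s$ and $X_l=x_1+\dots+x_l$, with $X_0=0$. By \eqref{eq:before}, $X_{l-1}\ge T(x_l)$. Concavity and \eqref{eq:potential} then give
\[
V(X_l)-V(X_{l-1})\le V(T(x_l)+x_l)-V(T(x_l))=f(x_l).
\]
The total $\sum_lx_l=C|E|/s$ is at least $k(k-1)/2=T(k)$. It is either a finite sum or infinite in value, so $X_L\ge T(k)$ for some $L$. Summing over $l\le L$, we conclude that
\[
\wt(hF)\ge s\sum_{l\le L}f(x_l)\ge sV(X_L)=sk_1k_2\ge C+1 .\qedhere
\]
\end{proof}

\end{document}
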